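# Linear and Logarithmic Rank Cutoffs for Verifying Tensor Graph Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor compiler applies the same rewrite rule to tensors with any number of axes. TensorRight (Arora et al., POPL 2025) verifies such a rule by checking all ranks up to a bound that is quadratic in the number of tensor accesses. It handles reductions only after a user has matched the summands of the two sides.

We improve this theorem in TensorRight's rule language, with exact arithmetic. For a class of axes that is never reduced, it suffices to check the single rank $\max(1,\,m+\sum_t(n_t-1))$, where $m$ counts conditions and $n_t$ counts accesses to input $t$. This bound is optimal. For a class reduced by sums, with only ring operations and data movement applied to the results, ranks up to $\delta+W$ suffice, and no hints are needed. Here $W$ is a weighted count of the terms in an expansion of the rule, and $\delta$ counts repeated reads of inputs within a term. If the entries read determine the summation indices, the single rank $\delta+\lfloor\log_2(W+1)\rfloor$ suffices. Both bounds are optimal for $\delta=0$. Finally, allowing one equality test on the results of sums rules out every computable cutoff.

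## 1 Introduction

Compilers such as XLA simplify tensor programs by rewriting subgraphs. A rule that folds a padding into a convolution, for example, is meant to hold for any number of spatial axes. Checking one rank is not enough in general, since some rules hold for vectors and fail for matrices.

Arora et al. [1] reduce this unbounded problem to finitely many fixed-rank problems. They group axes into *rank classes* and assign to each class $c$ the bound

$$k_c=\max\Big(1,\; m+\sum_t\binom{n_t}{2}\Big), \tag{1}$$

where $m$ counts the conditions involving $c$ and $n_t$ counts the accesses to an input $t$ with an axis in $c$. Their main theorem says that a rule is valid at all ranks exactly when it is valid at the $\prod_c k_c$ rank vectors within these bounds. To our knowledge, this is the best known rank cutoff for the language. It leaves two challenges.

**Size of the bound.** Arora et al. observe that (1) can exceed the rank that is really needed. We determine the exact worst case for classes that are never reduced. We also show that one rank per class is enough, so a reduction-free rule yields one proof obligation.

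**Reductions.** The argument behind (1) follows finitely many tensor entries. A sum reads unboundedly many, so TensorRight leaves sums uninterpreted and asks the user for a bijection between their summands. Some valid XLA rules have no such bijection [1, §6.5]. We prove cutoffs for the actual values of sums. Arbitrary scalar operations may occur inside a sum, but only ring operations and data movement may be applied to its result.

This paper makes the following contributions.

- We replace $\binom{n_t}{2}$ by $n_t-1$ for unreduced classes, and replace the range of ranks by a single rank (§4.2).
- We give a hint-free cutoff for summed classes. It is logarithmic in the weight of the rule, up to the additive term $\delta$, when summands occur without multiplicity (§4.2).
- We show that the first bound is optimal for all parameter values, and that the other two are optimal when no term reads an input twice (§4.3).
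- We show that no computable cutoff exists once a comparison may be applied to sums (§4.4).

## 2 Background and Motivation

### 2.1 Preliminaries

We use the language of [1]. Its operators are:

- the constructors $\mathsf{const}$ and $\mathsf{iota}$;
- the pointwise operators $\mathsf{binary}$, $\mathsf{select}$ and $\mathsf{clamp}$;
- the *data-movement* operators $\mathsf{expand}$, $\mathsf{relabel}$, $\mathsf{reverse}$, $\mathsf{slice}$, $\mathsf{dyslice}$, $\mathsf{pad}$, $\mathsf{dyupdateslice}$ and $\mathsf{concat}$;
- the reductions $\mathsf{reduce}$, $\mathsf{dot}$ and $\mathsf{conv}$.

Scalars are integers, reals or Booleans, and scalar operations are total and exact. A reduction folds a commutative monoid over its range. We omit tensor literals, which have a fixed rank. We write $[r]=\{1,\dots,r\}$.

*Ranks.* A tensor has finitely many *aggregated axes*, each in one rank class. An instance gives each class $c$ a rank $r_c\ge1$ and turns each of its aggregated axes into $r_c$ ordinary axes. The $a$-th of these axes, across the class, form *coordinate* $a$ of $c$. Sizes, operator attributes and indices are computed coordinate by coordinate, by functions that do not depend on the rank. A class containing the axis of an $\mathsf{iota}$ or a $\mathsf{concat}$ must have rank 1. We call it *rigid*.

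*Conditions.* A *fold* over $c$ asserts that a fixed predicate holds at every coordinate of $c$. Preconditions are built from folds over sizes and attributes using $\wedge$ and $\vee$. Well-formedness of an expression, equality of shapes, and the statement that an access is in range are conjunctions of folds.

*Validity.* Consider a rule $\mathsf{LHS}\Rightarrow\mathsf{RHS}$ whose sides have the same aggregated axes. It is *valid* at a rank vector if it has neither of the following there.

- A *shape counterexample* is a choice of sizes and attributes for which the precondition holds and $\mathsf{LHS}$ is well formed, but $\mathsf{RHS}$ is ill formed or has a different shape.
- A *value counterexample* is an admissible assignment together with inputs on which the two sides differ at the chosen output access. An assignment of sizes, attributes and an output access is *admissible* if the precondition holds, both sides are well formed with equal shapes, and the access is in range.

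We let inputs be defined at all integer indices, and we evaluate the operators' defining formulas at all indices. An in-range entry of a well-formed expression depends only on in-range input entries, so this convention does not affect validity.

### 2.2 Need for a New Bound for Reductions

Let $x$ be an aggregated axis of rank $r$, and consider

$$\mathsf{reduce}(+,\ \mathsf{const}(1,\{x\mapsto2\}),\ \{x\})\ \Rightarrow\ 2. \tag{2}$$

The left side equals $2^r$, so the rule is valid at rank 1 and invalid at rank 2. Formula (1) gives 1. Thus (1) is not a cutoff when sums take their actual values. The TensorRight tool does not rely on that reading, since it compares sums only through bijections.

### 2.3 Key Observation

Arora et al. lower a counterexample by deleting coordinates. We *resample* them, which also permits repetition. Repeating a coordinate changes no fold and no equality between accesses. This is why a single rank can replace a range of ranks.

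Under a sum, the number of times a given tuple of entries is read is a product with one factor per coordinate. A counterexample therefore says that a fixed linear combination of such products is nonzero. Linear algebra then finds a short resampling that keeps it nonzero.

## 3 Rewrite Rule Representation

### 3.1 One Class at a Time

Fix a non-rigid class $c$ of rank $r$. The *record* $\theta_a$ lists the sizes, attributes and output indices at coordinate $a$ of $c$. The *context* consists of the ranks and records of all other classes, together with the inputs that have no axis in $c$. The remaining inputs are called $X_1,\dots,X_q$.

Suppose an expression $e$ has $h$ aggregated axes in $c$. A *position* is a tuple $z=(z_1,\dots,z_r)$ with $z_a\in\mathbb Z^h$. Fixing these indices leaves a tensor $e[z]$ over the other classes, which we call a *block*. The *zero block* has all entries 0 or false.

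Every expression is built from five constructs:

| Construct | Block at position $z$ |
|---|---|
| input | $X_t[z]$ |
| map | $f(e_1[z],\dots,e_s[z])$, with $s\ge0$ |
| reindexing | $e[(\eta(\theta_a,z_a))_{a\in[r]}]$ |
| branch | if $\bigwedge_a g(\theta_a,z_a)$ then $e_1[z]$ else $e_2[z]$ |
| $c$-reduction | $\bigoplus e[(z_a,i_a)_{a\in[r]}]$ over all $i$ with $0\le i_a<S(\theta_a)$ for every $a$ |

The functions $f,\eta,g,S$ do not depend on $r$. Only the maps $f$ depend on the context, and they do not depend on the records of $c$.

The translation from the semantics of [1] is as follows.

- Constructors, inputs in the context, pointwise operators, $\mathsf{concat}$, and reductions over other classes are maps.
- Each of $\mathsf{expand}$, $\mathsf{relabel}$, $\mathsf{reverse}$, $\mathsf{slice}$ and $\mathsf{dyslice}$ is a reindexing followed by a map, which moves the indices of the other classes.
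- The operators $\mathsf{pad}$ and $\mathsf{dyupdateslice}$ also test a condition $b\wedge b'$, where $b$ is a fold over $c$ and $b'$ concerns the other classes. We branch on $b$ and select according to $b'$ inside a map.
- The operators $\mathsf{dot}$ and $\mathsf{conv}$ are sums of products of reindexed operands, with zero padding in the case of $\mathsf{conv}$.

### 3.2 Unreduced Classes

The class $c$ is *unreduced* if the rule contains no $c$-reduction. Other classes may be reduced in any way. Unfolding the first four constructs writes the equality of the two sides as

$$\psi\big((X_t[u_{t,l}])_{t\in[q],\,l\in[n_t]},\ b_1,\dots,b_m\big),\qquad u_{t,l}=(\eta_{t,l}(\theta_a))_a,\quad b_j=\bigwedge_a g_j(\theta_a), \tag{3}$$

where the predicate $\psi$ depends only on the context. This is the canonical form of [1] with the other classes absorbed into $\psi$. Hence $m$ and $n_t$ can be taken no larger than in (1).

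### 3.3 Summed Classes

**Definition 1.** The class $c$ is *summed* if the two sides are numeric, every $c$-reduction is a sum, and every operator with a $c$-reduction inside one of its operands is $+$, $-$, $\times$, a sum reduction, $\mathsf{dot}$, $\mathsf{conv}$, or data movement.

Subexpressions without a $c$-reduction are unrestricted. In particular, an unreduced class of a numeric rule is summed.

**Definition 2.** A *term* is an expression

$$\sum_{i_1,\dots,i_r}\mathbf 1\Big[\bigwedge_a g(\theta_a,i_a)\Big]\ \varphi\big(X_{t_1}[u_1],\dots,X_{t_d}[u_d]\big),\qquad u_s=(\eta_s(\theta_a,i_a))_a. \tag{4}$$

Each $i_a$ is an integer tuple of a fixed length, possibly zero. For each record, only finitely many tuples satisfy the *guard* $g$. The function $\varphi$ is real-valued and vanishes whenever one of its $d\ge0$ arguments is the zero block. None of $g,\eta_s,\varphi$ depends on $r$, and only $\varphi$ depends on the context.

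An *expansion* is a finite nonempty list of terms whose sum is $\mathsf{LHS}-\mathsf{RHS}$ at the output access.

**Lemma 1.** *Every summed class has an expansion.*

The proof, in Appendix A.3, is constructive. Our bounds hold for any expansion, and they use three of its features.

*Excess.* If a term reads input $t$ exactly $d_t\ge1$ times, its excess is $\sum_t(d_t-1)$, summed over the inputs it reads. Let $\delta$ be the largest excess of a term.

*Weight.* The weight of that term is $\prod_t d_t^{\,d_t}$. Group the terms by the set of inputs they read, and let $W$ be the largest total weight of a group. When $\delta=0$, $W$ is simply the size of the largest group.

*Multiplicity.* The *kernel* of the term (4) counts, within one coordinate, the summation indices that lead to given reads:

$$K(\theta;w_1,\dots,w_d)=\#\{\,i: g(\theta,i)\text{ and }\eta_s(\theta,i)=w_s\text{ for all }s\,\}.$$

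An expansion is *multiplicity-free* if all its kernels are at most 1 on every record that occurs in an admissible assignment. This holds when the indices read determine the summation index, as in a convolution of two inputs. It fails in (2), and it can fail when a broadcast axis is summed.

## 4 Verification of Rewrite Rules

### 4.1 Bound Computation Example

Consider the rule FoldConvInputPad of [1], which merges a zero padding of $X$ into a convolution of $X$ with $Y$. For this illustration, suppose there are only spatial axes.

Each side is a single term. The coefficient of $X[u]\,Y[v]$ in $\mathsf{LHS}-\mathsf{RHS}$ is

$$\prod_a K_{\mathsf L}(\theta_a;u_a,v_a)\;-\;\prod_a K_{\mathsf R}(\theta_a;u_a,v_a).$$

The index read from $Y$ determines the window offset, so every factor is 0 or 1. If the coefficient is nonzero, one product has only factors 1 and the other has a factor 0. The coordinate carrying that 0 is already a counterexample of rank 1. The number of padding and dilation conditions plays no role.

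### 4.2 Bound Computation for the General Case

Call a set $T$ of positive integers *sufficient* for $c$ if every value counterexample can be turned into one where $c$ has a rank in $T$ and all other ranks are unchanged.

**Lemma 2.** *Let $c$ be a non-rigid class.*

*(a) If $c$ is unreduced, with form (3), then $\{\max(1,\ m+\sum_t(n_t-1))\}$ is sufficient.*

*(b) If $c$ is summed, with an expansion of excess $\delta$ and weight $W$, then $\{1,\dots,\delta+W\}$ is sufficient.*

*(c) If that expansion is also multiplicity-free, then $\{\delta+\lfloor\log_2(W+1)\rfloor\}$ is sufficient.*

The proof is in Appendix A. The lemma gives our main result.

**Theorem 3.** *Let $R$ be a rule in which every non-rigid class is unreduced or summed. For each such class $c$, let $T_c$ be the set given by any applicable case of Lemma 2. Put $T_c=\{1\}$ for rigid classes. Then $R$ is valid at all ranks if and only if it is valid at every rank vector in $\prod_cT_c$.*

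*In particular, if only cases (a) and (c) are used, one instance decides validity at all ranks.*

*Proof.* One direction is immediate. For the other, suppose $R$ is invalid at some rank vector. A shape counterexample transfers to every rank vector, by Lemma 7 below. Given a value counterexample, apply Lemma 2 to the non-rigid classes in turn. The sets $T_c$ do not depend on the context, and each step changes only one rank. The final rank vector lies in $\prod_cT_c$. ∎

The bound in (a) never exceeds (1), and it is strictly smaller when some $n_t\ge3$. Cases (b) and (c) give a constant bound for a broad family of contractions.

**Corollary 4.** *Suppose each side of a numeric rule is built from constants and inputs by $\times$, sum reductions, $\mathsf{dot}$, $\mathsf{conv}$, zero padding, $\mathsf{expand}$, $\mathsf{relabel}$, $\mathsf{reverse}$, $\mathsf{slice}$ and $\mathsf{dyslice}$. Suppose no input occurs twice on the same side. Then it suffices to check ranks 1 and 2 for each class. Rank 1 alone suffices for each class whose resulting two-term expansion is multiplicity-free.*

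*Proof.* Constants and inputs are single terms. Each listed operator turns single terms into a single term, by the constructions of Appendix A.3. So $\delta=0$ and $W\le2$, and Theorem 3 applies. ∎

Rule (2) shows that rank 2 cannot be omitted in general.

### 4.3 Optimality of the Bounds

**Theorem 5.** *In each case below there is a rule with one class that is valid at all ranks below $k$ and invalid at rank $k$.*

*(a) For any $m\ge0$ and $n_1,\dots,n_q\ge1$ with $k=m+\sum_t(n_t-1)\ge1$: a reduction-free rule with $m$ conditions and $n_t$ accesses to input $t$.*

*(b) For any $W\ge1$ and $k=W$: a rule with an expansion of excess 0 and weight $W$.*

*(c) For any $W\ge1$ and $k=\lfloor\log_2(W+1)\rfloor$: a rule with a multiplicity-free expansion of excess 0 and weight $W$.*

The rules are given in Appendix B.1.

### 4.4 Rules Without a Computable Bound

Definition 1 restricts what may be done with the result of a sum. Some restriction of this kind is unavoidable.

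**Theorem 6.** *Consider one-class rules built from inputs, integer constants, $+$, $-$, $\times$ and sum reductions, with one equality test at the root of the left side and $\mathsf{false}$ on the right. No algorithm computes, for every such rule, a number $k$ such that validity at ranks $1,\dots,k$ implies validity at all ranks.*

The proof is in Appendix B.2. Thus, when sums take their actual values, no computable replacement for (1) covers the whole language.

## 5 Discussion

*Comparison on examples.* The table lists the ranks to be checked for each non-rigid class. The entries are computed by hand. The named rules and the concatenation rule are from [1].

| Rule | TensorRight | Theorem 3 |
|---|---|---|
| PadLowCombine | 1 and 2 | 1, by (c) |
| SliceDyUpSlice | 1 and 2 | 2, by (a) |
| Linear identity among 18 distinct slices of one input | 1 to 153 | 17 by (a), or 4 by (c) |
| FoldConvInputPad | needs a hint | 1, by (c) |
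| Distributing a sum over $\mathsf{concat}$ | needs a hint | 1, by (c) |

*Checking an instance without hints.* The remaining instances still contain sums of unbounded length. Lemma 9 can remove them.

Fix the ranks of a rule without $\mathsf{iota}$, and regard all its axes as aggregated axes of one class of rank 1. Blocks are then scalars. Suppose this class is summed and has a multiplicity-free expansion. Each kernel is then the truth value of $\exists i\,(g(\theta,i)\wedge\bigwedge_s\eta_s(\theta,i)=w_s)$.

The quantity $D$ of Lemma 9 vanishes on probes with more cells than any term has reads. So the absence of value counterexamples is equivalent to finitely many first-order formulas $D=0$ over indices and scalars. These formulas contain neither unbounded sums nor hints.

## 6 Related Works

*Automated verification of rewrites.* TensorRight [1] is the closest work. We take from it the language, the form (3), the idea of lowering counterexamples, and the count of one coordinate per condition. TASO [2] and PET [3] rely on checks at concrete shapes, as does the more recent Dirigo [4]. Axon [5] adapts TensorRight's encoding to arbitrary sizes at known ranks.

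*Proof assistants.* ATL [6] and the einsum formalization of Yang and Shan [7] prove general rewrite rules interactively. They do not use rank cutoffs.

*Cutoffs.* Reducing a parameterized problem to small instances is a standard method for concurrent systems [8], where tight cutoffs have also been studied [9].

*Combinatorial tools.* Our helper lemmas use known ideas.

- Lemma 8 is Bondy's theorem [10], over an arbitrary alphabet.
- The splitting of a scalar function in Lemma 1 is Möbius inversion, in the style of Hoeffding's decomposition [11].
- The 0/1 case of Lemma 10 is essentially the Frankl–Pach bound on null designs [12].
- The general case of Lemma 10 is the partial-derivative argument for small monomials from polynomial identity testing [13, 14].

Our contribution is the reduction of rank-polymorphic rules to these statements, and the resulting upper and lower bounds.

## 7 Limitations and Future Work

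Theorem 3 does not cover a non-rigid class reduced by an operator other than addition, or one whose sums feed an operation outside Definition 1, such as division. It also does not cover floating-point rounding or $\mathsf{reshape}$.

The weight $W$ can be exponential in the size of a rule. For $\delta>0$ we do not know whether bounds (b) and (c) are optimal. In particular, it is open whether the factors $d_t^{\,d_t}$ can be reduced substantially.

A cutoff does not make the remaining fixed-rank problems decidable. We have not implemented our bounds or measured solver times.

## 8 Conclusion

Resampling coordinates gives an optimal linear cutoff, with a single rank to check, for classes that are never reduced. For summed classes it gives hint-free cutoffs, which for $\delta=0$ are exactly $W$ in general and $\lfloor\log_2(W+1)\rfloor$ without multiplicities. One comparison applied to sums is enough to make cutoffs uncomputable.

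## A Proof and Helper Lemmas

### A.1 Resampling

Let $k\ge1$ and let $\pi:[k]\to[r]$ be any function. Resampling a class by $\pi$ replaces its records by $\theta^\pi=(\theta_{\pi(1)},\dots,\theta_{\pi(k)})$. For a position $z$, we define $z^\pi$ in the same way.

**Lemma 7.** *Resampling preserves admissibility. A rule with a shape counterexample at one rank vector has one at every rank vector.*

*Proof.* A true fold stays true, because every new record is an old one. Hence every true $\wedge,\vee$-combination of folds stays true. This proves the first claim.

In a shape counterexample, some fold required for the well-formedness of $\mathsf{RHS}$ or for shape equality fails. Say it fails at coordinate $a$ of class $c$. Resample $c$ by the constant function $a$, and every other class by the constant function 1, to the desired ranks. That fold still fails. The precondition and the well-formedness of $\mathsf{LHS}$ still hold. ∎

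**Lemma 8** (Bondy [10]). *For any $n\ge1$ distinct positions, there is a set of at most $n-1$ coordinates on which they are still distinct.*

*Proof.* Start with no coordinates, and partition the positions by their values on the chosen coordinates. While some part contains two positions, add a coordinate where they differ. Each step increases the number of parts, which starts at 1 and never exceeds $n$. ∎

### A.2 Sufficient Rank for Unreduced Classes

*Proof of Lemma 2(a).* Let $k=\max(1,m+\sum_t(n_t-1))$. Take a value counterexample of any rank $r$, written in the form (3).

For each false $b_j$, choose a coordinate where $g_j$ fails. For each $t$, use Lemma 8 to choose at most $n_t-1$ coordinates that separate the distinct positions among $u_{t,1},\dots,u_{t,n_t}$. At most $k$ coordinates are chosen in total. Let $\pi:[k]\to[r]$ have all of them in its image.

The records $\theta^\pi$ are admissible by Lemma 7. Every $b_j$ keeps its truth value. The access $u_{t,l}$ becomes $u_{t,l}^\pi$, and $u_{t,l}^\pi=u_{t,l'}^\pi$ holds exactly when $u_{t,l}=u_{t,l'}$.

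We may therefore define new inputs by $X'_t[u_{t,l}^\pi]=X_t[u_{t,l}]$, with zero blocks elsewhere. All arguments of $\psi$ are unchanged, so we have a counterexample of rank exactly $k$. ∎

### A.3 Existence of Expansions

*Proof of Lemma 1.* For a subexpression evaluated at a position $z$, we allow $g$ and $\eta_s$ in (4) to depend on $z_a$ as well, and we allow $\varphi$ to return a numeric block. We show by induction that both sides are sums of such terms.

*Basis.* A numeric subexpression without $c$-reductions unfolds to $\psi(y_1,\dots,y_n,b_1,\dots,b_m)$, where the $y_l$ are input blocks and the $b_j$ are folds.

For $P\subseteq[n]$, let $y^P$ be $y$ with the blocks outside $P$ replaced by zero blocks. For $J\subseteq[m]$, let $\mathbf 1_J$ be the truth assignment that is true exactly on $J$. Put

$$\varphi_{P,J}\big((y_l)_{l\in P}\big)=\sum_{P'\subseteq P}\ \sum_{J'\subseteq J}(-1)^{|P\setminus P'|+|J\setminus J'|}\,\psi(y^{P'},\mathbf 1_{J'}).$$

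Möbius inversion gives

$$\psi(y,b)=\sum_{P,J}\mathbf 1\Big[\bigwedge_{j\in J}b_j\Big]\,\varphi_{P,J}\big((y_l)_{l\in P}\big).$$

If $y_l$ is zero for some $l\in P$, the summands for $P'$ and $P'\cup\{l\}$ cancel, so $\varphi_{P,J}$ vanishes. A conjunction of folds is a fold. Hence each summand is a term, with an empty summation index.

*Induction step.* The operators allowed by Definition 1 translate into reindexings, branches, sums over $c$, and maps. Each such map is a sum of constant, linear and bilinear functions of its argument blocks. All of these preserve sums of terms:

- A reindexing is substituted into $g$ and the $\eta_s$.
- A branch on $b$ equals $\mathbf 1[b]\,e_1+e_2-\mathbf 1[b]\,e_2$, and multiplying a term by $\mathbf 1[b]$ strengthens its guard. If $e_2=0$, only the first summand is needed.
- A sum over $c$ appends the reduced indices to $i_a$ and adds their finite range to the guard.
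- A constant is a term with $d=0$.
- A linear map is composed with $\varphi$.
- A bilinear map $f$ of two terms is one term. Its index is $(i_a,i'_a)$, its guard is $g\wedge g'$, and its function is $f(\varphi,\varphi')$.

Linear and bilinear maps vanish when an argument is zero, so the vanishing condition on $\varphi$ is preserved. The context enters only through $\varphi$.

At the root, $z_a$ is part of the record. Taking the entry of each block at the context's output indices makes $\varphi$ real-valued. Finally, subtract the two sides, adding a zero term if the list is empty. ∎

### A.4 Sparse Witnesses

Fix a context and an expansion. Term $j$ has $d_j$ reads, function $\varphi_j$ and kernel $K_j$. Write $F(\theta,X)$ for the sum of the terms.

A *cell* is a pair $(t,z)$ consisting of an input and a position. A *probe* is a finite set $U$ of cells, with a block $y(u)$ for each $u\in U$. A function $\sigma:[d_j]\to U$ is *compatible* if each $\sigma(s)$ is a cell of the input used by the $s$-th read of term $j$.

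Let $\Omega$ be the set of pairs $(j,\sigma)$ such that $\sigma$ is compatible and onto $U$. Write $\sigma(s)_a$ for coordinate $a$ of the position of $\sigma(s)$, and define

$$\gamma(j,\sigma)=\varphi_j\big(y(\sigma(1)),\dots,y(\sigma(d_j))\big),\qquad \kappa_a(j,\sigma)=K_j\big(\theta_a;\sigma(1)_a,\dots,\sigma(d_j)_a\big),$$

$$D(\theta,U,y)=\sum_{\omega\in\Omega}\gamma(\omega)\prod_{a=1}^r\kappa_a(\omega).$$

**Lemma 9.** *For fixed $\theta$, some input has $F(\theta,X)\ne0$ if and only if some probe has $D(\theta,U,y)\ne0$.*

*Proof.* Fix a probe. For $V\subseteq U$, let $X_V$ hold $y(u)$ at each $u\in V$ and zero blocks elsewhere.

A summand of (4) vanishes on $X_V$ unless all the cells it reads lie in $V$. The guard and the index functions act separately on each coordinate. So the number of summation indices that satisfy the guard and read $\sigma(1),\dots,\sigma(d_j)$ is $\prod_a\kappa_a(j,\sigma)$. Hence

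$$F(\theta,X_V)=\sum_j\ \sum_{\substack{\sigma:[d_j]\to V\\ \text{compatible}}}\gamma(j,\sigma)\prod_a\kappa_a(j,\sigma),$$

where $\gamma$ and $\kappa_a$ are given by the same formulas for functions that are not onto. Inclusion–exclusion keeps exactly the functions onto $U$:

$$D(\theta,U,y)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}F(\theta,X_V). \tag{5}$$

If $D\ne0$, then $F(\theta,X_V)\ne0$ for some $V$.

Conversely, suppose $F(\theta,X)\ne0$. Only finitely many cells are read, so $F$ stays nonzero when $X$ is set to zero outside some finite set of cells. Choose such a set $U$ that is minimal under inclusion, and take $y$ from $X$. In (5), only the summand $V=U$ is nonzero. ∎

### A.5 Short Nonzero Products

**Lemma 10** (cf. [12, 13, 14]). *Let $|\Omega|\le W$, and let $\gamma,\kappa_1,\dots,\kappa_p$ be real functions on $\Omega$. For $\alpha\in\mathbb N^p$, put*

$$M(\alpha)=\sum_{\omega\in\Omega}\gamma(\omega)\prod_a\kappa_a(\omega)^{\alpha_a},\qquad|\alpha|=\sum_a\alpha_a.$$

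*Suppose $M(\alpha)\ne0$ for some $\alpha\ne0$. Then there is such an $\alpha$ with $|\alpha|\le W$. If every $\kappa_a$ takes values in $\{0,1\}$, there is one with $|\alpha|\le\log_2(W+1)$.*

*Proof.* Add a point $*$ to $\Omega$, with every $\kappa_a(*)=0$ and $\gamma(*)=-\sum_{\omega\in\Omega}\gamma(\omega)$. With the convention $0^0=1$, this makes $M(0)=0$ and leaves all other values of $M$ unchanged.

Order $\mathbb N^p$ by $|\alpha|$, breaking ties lexicographically. This is a well-order $\prec$ that is compatible with addition. Let $\alpha$ be least with $M(\alpha)\ne0$, so $\alpha\ne0$.

Consider the matrix whose rows and columns are indexed by the vectors $\beta\le\alpha$ (componentwise), with entries

$$H_{\beta,\beta'}=M(\beta+\alpha-\beta').$$

Its diagonal entries equal $M(\alpha)$. If $\beta\prec\beta'$, then $\beta+\alpha-\beta'\prec\alpha$, so the entry is zero. Thus $H$ is triangular and invertible.

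Each point $\omega$ contributes to $H$ the matrix with entries $\gamma(\omega)\,\kappa(\omega)^\beta\,\kappa(\omega)^{\alpha-\beta'}$, which has rank at most one. There are at most $W+1$ points. Therefore

$$1+|\alpha|\ \le\ \prod_a(\alpha_a+1)\ =\ \operatorname{rank}H\ \le\ W+1.$$

If the $\kappa_a$ take values in $\{0,1\}$, lowering an exponent $\alpha_a\ge2$ to 1 does not change $M$. Minimality then forces $\alpha\in\{0,1\}^p$, and the displayed inequality gives $2^{|\alpha|}\le W+1$. ∎

### A.6 Sufficient Ranks for Summed Classes

*Proof of Lemma 2(b) and (c).* Take a value counterexample with records $\theta$ and rank $r$. Lemma 9 gives a probe with $D(\theta,U,y)\ne0$, so $\Omega$ is nonempty. Let $U_t$ be the set of cells of input $t$ in $U$.

*Size of the probe.* Suppose $(j,\sigma)\in\Omega$, and let term $j$ read input $t$ exactly $d_t$ times. Since $\sigma$ is compatible and onto, the term reads exactly the inputs with $U_t\ne\emptyset$, and $|U_t|\le d_t$.

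It follows that all terms occurring in $\Omega$ belong to one group. Each has at most $\prod_t|U_t|^{d_t}\le\prod_t d_t^{\,d_t}$ compatible functions. Hence

$$|\Omega|\le W,\qquad\sum_{t:\,U_t\ne\emptyset}(|U_t|-1)\le\delta.$$

By Lemma 8, there is a set $B\subseteq[r]$ of at most $\delta$ coordinates that separates the positions within every $U_t$.

*Choice of coordinates.* If $B=[r]$, put $\alpha=0$. Otherwise, apply Lemma 10 to $\gamma\prod_{a\in B}\kappa_a$ and the functions $\kappa_a$ with $a\notin B$. Its hypothesis holds because the all-ones exponent gives $D\ne0$. Let $\alpha$ be the resulting exponent.

Let $\pi$ list each coordinate of $B$ once, and each $a\notin B$ exactly $\alpha_a$ times. In both cases, the length $k'$ of this list satisfies $1\le k'\le\delta+W$, and

$$\sum_{\omega\in\Omega}\gamma(\omega)\prod_{b=1}^{k'}\kappa_{\pi(b)}(\omega)\ne0. \tag{6}$$

*The new counterexample.* Replace each cell $(t,z)\in U$ by $(t,z^\pi)$, keeping its block. The image of $\pi$ contains $B$, so distinct cells stay distinct.

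The new probe therefore has the same set $\Omega$ and the same function $\gamma$. For the records $\theta^\pi$, its kernel factor at coordinate $b$ is $\kappa_{\pi(b)}$. Its value of $D$ is thus the left side of (6).

By Lemma 9, some input has $F(\theta^\pi,X)\ne0$. The records $\theta^\pi$ are admissible by Lemma 7. This is a value counterexample of rank $k'$, which proves (b).

*The multiplicity-free case.* Now every $\kappa_a$ takes values in $\{0,1\}$. Lemma 10 gives $k'\le k$, where $k=\delta+\lfloor\log_2(W+1)\rfloor$. Extend $\pi$ to length exactly $k$ by repeating $\pi(1)$. Since $\kappa_{\pi(1)}^2=\kappa_{\pi(1)}$, the sum (6) is unchanged. The same construction gives a counterexample of rank $k$, which proves (c). ∎

## B Lower Bounds

### B.1 Proof of Theorem 5

All rules below have one aggregated axis $x$. We write $\bar v$ for the attribute equal to $v$ at every coordinate.

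We use the operators of [1] with their usual arguments: $\mathsf{slice}$ takes a start, an end and a stride, and $\mathsf{dyslice}$ takes a start and a length. The expression $\mathsf{padlow}(e,v,L)$ pads $e$ at the low end by $L$ entries of value $v$. For an attribute $L\ge0$, define

$$Z(L)=\mathsf{slice}\big(\mathsf{padlow}(\mathsf{const}(1,\bar1),0,L),\ \bar0,\ \bar1,\ \bar1\big).$$

This tensor has a single entry. The entry is 1 if $L$ is zero at every coordinate, and 0 otherwise. The expression $Z(L)$ contributes one condition, and it is a single term with no summation index.

**(a)** Take inputs $X_1,\dots,X_q$ of size 2 at every coordinate. Take $k$ attributes: $L_j$ for $j\in[m]$, and $I_{t,l}$ for $t\in[q]$ and $l\in[n_t-1]$. The precondition says that, at each coordinate, these attributes are nonnegative and sum to at most 1.

Put $y_{t,0}=\mathsf{dyslice}(X_t,\bar0,\bar1)$ and $y_{t,l}=\mathsf{dyslice}(X_t,I_{t,l},\bar1)$. The rule is

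$$\prod_{j=1}^m\big(1-Z(L_j)\big)\ \prod_{t=1}^q\Big(y_{t,0}\prod_{l=1}^{n_t-1}(y_{t,l}-y_{t,0})\Big)\ \Rightarrow\ 0.$$

It has $m$ conditions and $n_t$ accesses to $X_t$.

At a rank below $k$, some attribute is zero at every coordinate, so its factor vanishes. At rank $k$, give each attribute the value 1 at its own coordinate and 0 elsewhere. Let each $X_t$ equal 1 at the origin and 2 elsewhere. The left side is then 1.

**(b)** Let $s_j=\mathsf{reduce}(+,\mathsf{const}(1,\bar j),\{x\})$, which equals $j^r$ at rank $r$. The rule is

$$\sum_{j=1}^W(-1)^{W-j}\binom Wj\,s_j\ \Rightarrow\ 0.$$

It has $W$ terms and reads no inputs, so its excess is 0 and its weight is $W$. For $r\ge1$, the left side counts the surjections from $[r]$ onto $[W]$. It is zero for $r<W$ and equals $W!$ for $r=W$.

**(c)** Take attributes $L_1,\dots,L_k$. The precondition says that, at each coordinate, they are nonnegative and sum to exactly 1. The rule is

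$$\sum_{J\subsetneq[k]}(-1)^{|J|}\,Z\Big(\sum_{j\in J}L_j\Big)\ \Rightarrow\ 0.$$

It has $2^k-1\le W$ terms, and we add zero terms to reach weight $W$. There are no summation indices, so the expansion is multiplicity-free.

By nonnegativity, $Z(\sum_{j\in J}L_j)=\prod_{j\in J}Z(L_j)$. The omitted summand $J=[k]$ is zero by the precondition. So the left side equals $\prod_j(1-Z(L_j))$. This is nonzero exactly when every $L_j$ is nonzero at some coordinate, which is possible exactly at ranks $r\ge k$. ∎

### B.2 Proof of Theorem 6

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], no algorithm decides whether a given polynomial $p\in\mathbb Z[v_1,\dots,v_s]$ has a zero in $\mathbb N^s$.

Given $p$, take numeric inputs $X_1,\dots,X_s$ with one aggregated axis $x$, of size 2 at every coordinate. Write $\Sigma e$ for $\mathsf{reduce}(+,e,\{x\})$, and define

$$E=p(\Sigma X_1,\dots,\Sigma X_s)^2+\sum_{t=1}^s\Sigma\big((X_t\times X_t-X_t)^2\big).$$

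Consider the rule $(E=0)\Rightarrow\mathsf{false}$.

The value $E$ is zero exactly when all input entries are 0 or 1 and $p$ vanishes at the vector of input sums. Each input has $2^r$ entries at rank $r$. So the rule is invalid at rank $r$ exactly when $p$ has a zero in $\{0,\dots,2^r\}^s$.

Suppose a cutoff $k$ for this rule could be computed. If $p$ has a zero in $\mathbb N^s$, the rule fails at some rank, and hence at some rank at most $k$. Then $p$ has a zero in $\{0,\dots,2^k\}^s$. Searching this finite set would decide whether $p$ has a zero in $\mathbb N^s$, a contradiction. ∎
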